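\documentclass[11pt]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks, citecolor=blue, urlcolor=blue, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{\bf Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\md}{\mathrm{d}}
\newcommand{\sumtn}{\sum_{t=1}^n}
\newcommand{\Ft}{\mathcal{F}_{t-1}}
\newcommand{\tho}{\theta^\circ}
\newcommand{\xio}{\xi^\circ}
\newcommand{\topr}{\xrightarrow{p}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\av}{av}

\begin{document}

\begin{center}
 {\bf\LARGE A Short Proof of Asymptotic Normality for Quantile
 Regression in Location-Scale Time Series Models}
 \vspace{.5cm}

 Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper gives a short and elementary proof of the theorem of Noh
and Lee that the quantile regression estimator in stationary ergodic
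location-scale models is strongly consistent and asymptotically
normal. The objective function becomes convex when a quadratic is
added, and the value of a convex function at the center of a ball is
controlled by its mean absolute value over the ball. A variance bound
at each fixed parameter value therefore suffices for a uniform
quadratic expansion, which yields the rate of convergence and the
limit law together. No bracketing, chaining or maximal inequality is
used, and two of the original assumptions are weakened.
\end{abstract}

\noindent{\bf MSC2020 subject classifications}: Primary 62M10; secondary 62F12.
\\
\noindent{\bf Abbreviated title}: A short proof for time series quantile regression

\section{Introduction}

The regression quantiles of \citet{KB78} minimize a loss that has a
corner, so their limit law cannot be obtained from a second order
Taylor expansion. In linear models this causes little trouble. The
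objective function is convex, and an expansion at each fixed
parameter value is all that is required: see \citet{P91},
\citet{HP93} and \citet{K98}. Conditional quantiles in ARMA and GARCH
models are nonlinear in the parameters, and convexity is lost.
\citet{W91} and \citet{EM04} treated nonlinear dynamic models by the
method of \citet{H67}, while \citet{ZL11}, \citet{LN13} and, more
recently, \citet{ZTZL23} relied on its bracketing version due to
\citet{P85}. See also \citet{OH16} for nonlinear regression with
mixing errors.

This paper concerns the main theorem of \citet{NL16}, their
Theorem~2. It establishes asymptotic normality in general
location-scale models, with no mixing condition and only two moments
for the gradient of the quantile function. Their proof, the only one
we know at this level of generality, has three parts. The bracketing
lemma of Huber and Pollard is extended to martingale differences. It
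is then applied to the discontinuous score to obtain the
$\sqrt n$-rate. Lastly, a second equicontinuity argument, given in
their supplement, accounts for the unobserved initial values.

We show that the pointwise calculations of the convex case are
sufficient here too. The loss is \emph{weakly convex}, that is, convex
after a quadratic is added. This property of a Lipschitz convex
function composed with a smooth map is well known in optimization
\citep[Lemma~4.2]{DP19}, and \citet{DD18} and \citet{R24} used it to
study the uniform convergence of empirical subgradients. We combine it
with the classical bound for a convex function in terms of its local
$L^1$ norm \citep[Section~6.3]{EG92}. The martingale part of the
remainder then enters only through one weighted integral, whose
expectation is bounded by Fubini's theorem. Controlling a random
function by an integral is an old device: see \citet{GRR70}. The form
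of our expansion and the final comparison of minimizers follow
\citet{P85}, and consistency is proved by the method of \citet{W49}.
Our contribution is to put these ingredients together so that
empirical process theory is not needed.

The argument is simpler than that of \citet{NL16} in four respects.
First, the bracketing lemma is replaced by a deterministic inequality
with a three-line proof, and the only martingale estimate is the
orthogonality of increments. Second, the loss and its conditional mean
are expanded only at the true parameter, so that neither the score
process nor a uniform ergodic theorem appears. Third, the initial
values are handled by the fact that a uniform limit preserves
continuity, which makes all assumptions on the derivatives of the
approximate quantile functions unnecessary. Finally, one expansion is
used instead of two, and there is no separate proof of
$\sqrt n$-consistency.

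Section~\ref{sec2} describes the models and states the theorems.
Section~\ref{sec3} comments on ARMA models with asymmetric GARCH
errors. Complete proofs are in the Appendix.

\section{Quantile regression in conditional location-scale models}\label{sec2}

\subsection{An example: weak convexity in the ARCH($1$) model}

Fix $\tau\in(0,1)$ and write the check function as
\begin{align}\label{check}
    \rho_\tau(x)=x\{\tau-I(x<0)\}=\max\{\tau x,\,(\tau-1)x\}.
\end{align}
In the ARCH($1$) model, the conditional quantile has the form
$q_t(\theta)=\xi(1+\gamma Y_{t-1}^2)^{1/2}$ with
$\theta=(\xi,\gamma)^T$. The loss $\rho_\tau(Y_t-q_t(\theta))$ is not
convex: if $\xi>0$ and $Y_{t-1}\neq0$, it is strictly concave in
$\gamma$ wherever $Y_t<q_t(\theta)$. However, on a compact convex
subset of $\{\gamma>0\}$ the second derivatives of $q_t$ are bounded
by a multiple of $|Y_{t-1}|$. For a suitable constant $C$, adding
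$C|Y_{t-1}|\,\|\theta\|^2$ makes both branches of the maximum in
(\ref{check}) convex in $\theta$, and hence makes the loss convex.

This correction has the same order as the curvature of the expected
loss, so the argmin results for convex processes do not apply. We use
it only on balls whose radius is small compared with
$n^{-1/2}$ plus their distance from the true parameter. On such balls
its effect is negligible.

\subsection{The model and the estimator}

Following \citet{NL16}, suppose that
\begin{align}\label{model}
    Y_t=f_t(\alpha^\circ)+h_t(\alpha^\circ)u_t,\qquad t\in\mathbb{Z}.
\end{align}
Here $f_t(\alpha)=f(Y_{t-1},Y_{t-2},\ldots;\alpha)$ and
$h_t(\alpha)=h(Y_{t-1},Y_{t-2},\ldots;\alpha)$ with $f$ and $h$
measurable, and the $u_t$ are i.i.d.\ with distribution function
$F_u$. With $\mathcal{F}_t=\sigma(Y_s:s\leq t)$, the standing
assumptions are:
\begin{description}
  \item[(M1)] The process $\{Y_t\}$ is strictly stationary and ergodic.
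  \item[(M2)] For each $t$, $u_t$ and $\Ft$ are independent.
\end{description}
For $\theta=(\xi,\alpha^T)^T\in\Theta\subset\mathbb{R}^d$, put
$q_t(\theta)=f_t(\alpha)+\xi h_t(\alpha)$. The true parameter is
$\tho=(\xio,{\alpha^\circ}^T)^T$, where $\xio=F_u^{-1}(\tau)$. Since
$q_t$ depends on the infinite past, it is replaced by an approximation
$\tilde q_t$ computed from the sample. The estimator is any measurable
choice of
\begin{align}\label{estimator}
    \hat\theta_n\in\argmin_{\theta\in\Theta}\sumtn
    \rho_\tau(Y_t-\tilde q_t(\theta)).
\end{align}

\subsection{Consistency and asymptotic normality}

We write $h_t=h_t(\alpha^\circ)$ and use $\|\cdot\|$ for the Euclidean
norm and the associated operator norm. The conditions for consistency
are those of \citet{NL16}:
\begin{description}
  \item[(C1)] $F_u(\xio-s)<\tau<F_u(\xio+s)$ for every $s>0$.
  \item[(C2)] $\Theta$ is compact and contains $\tho$.
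  \item[(C3)] $q_1$ is a.s.\ continuous on $\Theta$, and
      $E\sup_{\Theta}|q_1|<\infty$.
  \item[(C4)] $P(q_1(\theta)\neq q_1(\tho))>0$ for every
      $\theta\in\Theta\setminus\{\tho\}$.
  \item[(C5)] $h_1\geq c_0$ a.s.\ for some constant $c_0>0$.
  \item[(C6)] $\sum_{t=1}^\infty\sup_{\Theta}|q_t-\tilde q_t|<\infty$ a.s.
\end{description}

\begin{theorem}\label{thm1}
In model~(\ref{model}), conditions {\bf(M1)}, {\bf(M2)} and
{\bf(C1)--(C6)} imply that $\hat\theta_n\to\tho$ a.s.
\end{theorem}

For the limit law we add the conditions below, in which
$D_t=\nabla q_t(\tho)$. A prime marks a condition that is weaker than
its counterpart in \citet{NL16}.
\begin{description}
  \item[(N1$'$)] $F_u$ has a derivative $f_u(\xio)>0$ at the point $\xio$.
  \item[(N2)] $\tho$ lies in the interior of $\Theta$.
  \item[(N3)] On some open ball $N_\delta\subset\Theta$ with center
      $\tho$ and radius $\delta$, $q_1$ is a.s.\ differentiable with a
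      Lipschitz gradient, and
      \[
        E\sup_{N_\delta}\|\nabla q_1\|^2<\infty,\qquad
        E\sup_{N_\delta}\|\nabla^2q_1\|<\infty.
      \]
      The last supremum is over the points where the Hessian exists.
  \item[(N4$'$)] Each $\tilde q_t$ is a.s.\ continuous at $\tho$.
  \item[(N5)] $J(\tau)=E[h_1^{-1}D_1D_1^T]$ is positive definite.
\end{description}

\begin{remark}\label{rem1}
The original condition {\bf(N1)} asks for a bounded continuous density
that is positive at $\xio$. The original {\bf(N4)} asks that each
$\tilde q_t$ have a Lipschitz gradient on $N_\delta$ and that
\begin{align}\label{oldN4}
    \sum_{t=1}^\infty\sup_{N_\delta}\|\nabla q_t-\nabla\tilde q_t\|<\infty,
    \qquad
    \sum_{t=1}^\infty\sup_{N_\delta}\|\nabla^2q_t-\nabla^2\tilde q_t\|<\infty
    \quad\text{a.s.}
\end{align}
These conditions imply {\bf(N1$'$)} and {\bf(N4$'$)}, so the next
result contains Theorem~2 of \citet{NL16}.
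\end{remark}

\begin{theorem}\label{thm2}
Assume the conditions of Theorem~\ref{thm1} together with
{\bf(N1$'$)}, {\bf(N2)}, {\bf(N3)}, {\bf(N4$'$)} and {\bf(N5)}. Then
\begin{align*}
    \sqrt n(\hat\theta_n-\tho)
    =\frac{J(\tau)^{-1}}{f_u(\xio)}\,\frac1{\sqrt n}\sumtn
      \{\tau-I(u_t<\xio)\}D_t+o_p(1),
\end{align*}
and, with $V(\tau)=E[D_1D_1^T]$,
\begin{align*}
    \sqrt n(\hat\theta_n-\tho)\Rightarrow
    N\left(0,\frac{\tau(1-\tau)}{f_u^2(\xio)}
    J(\tau)^{-1}V(\tau)J(\tau)^{-1}\right).
\end{align*}
\end{theorem}

The proofs use two limit theorems for a strictly stationary ergodic
sequence of random vectors $\{Z_t\}$. One is the ergodic theorem: if
$E\|Z_1\|<\infty$, then $n^{-1}\sumtn Z_t\to EZ_1$ a.s. The other is
the central limit theorem of \citet{B61}, combined with the
Cram\'er--Wold device: if the $Z_t$ are square integrable martingale
differences, then $n^{-1/2}\sumtn Z_t\Rightarrow N(0,E[Z_1Z_1^T])$.

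\section{A comment on ARMA-asymmetric GARCH models}\label{sec3}

\citet[Theorem~4]{NL16} obtain asymptotic normality in these models by
checking the hypotheses of their general theorem. We do not repeat
that verification, but Theorem~\ref{thm2} shortens it, because
(\ref{oldN4}) no longer has to be checked. The second half of
(\ref{oldN4}) is a delicate requirement in the asymmetric case. The
Hessians of $q_t$ and $\tilde q_t$ can jump where a lagged residual
changes sign, and the exact and approximate residuals need not change
sign at the same parameter values. In contrast, {\bf(N4$'$)} is
immediate, since $\tilde q_t$ is produced by finitely many operations
that are continuous at $\tho$.

\appendix

\section{Appendix: proofs of the theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

Put $\Delta_t(\theta)=q_t(\theta)-q_t(\tho)$ and
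\begin{align*}
    g_t(\theta)=\rho_\tau(Y_t-q_t(\theta))-\rho_\tau(Y_t-q_t(\tho)),
    \qquad S_n(\theta)=\sumtn g_t(\theta).
\end{align*}
Since $\rho_\tau$ is $1$-Lipschitz, $|g_t|\leq|\Delta_t|$. Every
sequence to which we apply a limit theorem is a fixed measurable
function of $(Y_t,Y_{t-1},\ldots)$, and so is stationary and ergodic
by {\bf(M1)}.

Two facts are used in both proofs. The first concerns the conditional
mean. We have $Y_t-q_t(\tho)=h_t(u_t-\xio)$, the function $\rho_\tau$
is positively homogeneous, and
$\rho_\tau(a-x)-\rho_\tau(a)=\int_0^x\{I(a\leq s)-\tau\}\,\md s$.
Hence {\bf(M2)} and {\bf(C5)} show that a version of
$E[g_t(\theta)|\Ft]$ is
\begin{align}\label{mean}
    m_t(\theta)=h_tK\left(\frac{\Delta_t(\theta)}{h_t}\right),
    \qquad\text{where }
    K(x)=\int_0^x\{F_u(\xio+s)-\tau\}\,\md s.
\end{align}
The second concerns the initial values. Let
\begin{align*}
    b_t(\theta)=\rho_\tau(Y_t-\tilde q_t(\theta))-\rho_\tau(Y_t-q_t(\theta)),
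    \qquad B(\theta)=\sum_{t=1}^\infty|b_t(\theta)-b_t(\tho)|.
\end{align*}
The $t$th term of the series is at most
$2\sup_\Theta|q_t-\tilde q_t|$. By {\bf(C6)}, almost surely the series
converges uniformly and $B$ is bounded on $\Theta$. The objective
function in (\ref{estimator}), minus its value at $\tho$, differs from
$S_n(\theta)$ by at most $B(\theta)$. Therefore
\begin{align}\label{basic}
    S_n(\hat\theta_n)\leq S_n(\theta)+B(\hat\theta_n)+B(\theta)
    \qquad\text{for all }\theta\in\Theta.
\end{align}

\begin{proof}[\bf Proof of Theorem~\ref{thm1}]
By {\bf(C1)}, $K(x)>0$ for $x\neq0$. Thus (\ref{mean}) and {\bf(C4)}
give $Eg_1(\theta)>0$ for $\theta\neq\tho$. By {\bf(C3)} and dominated
convergence, each such $\theta$ has a neighborhood $U$ in $\Theta$
with $E\inf_Ug_1>0$. The ergodic theorem then gives
$\inf_US_n\geq\sumtn\inf_Ug_t\to\infty$ a.s. For any $\eps>0$,
finitely many of these neighborhoods cover the compact set
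$\{\theta\in\Theta:\|\theta-\tho\|\geq\eps\}$, so the infimum of $S_n$
over this set tends to infinity a.s. But (\ref{basic}) with
$\theta=\tho$ gives $S_n(\hat\theta_n)\leq\sup_\Theta B<\infty$ for
all $n$. Hence, almost surely, $\|\hat\theta_n-\tho\|<\eps$ for all
large $n$.
\end{proof}

We write $\av_U$ for the average over a ball $U\subset\mathbb{R}^d$
with respect to Lebesgue measure.

\begin{lemma}\label{convex}
If $\phi$ is a convex function on a ball $U\subset\mathbb{R}^d$ with
center $z$, then $|\phi(z)|\leq(2^{d+1}+1)\av_U|\phi|$.
\end{lemma}

\begin{proof}
For $y\in U$, convexity gives
\[
    2\phi\left(\frac{y+z}2\right)-\phi(y)\leq\phi(z)
    \leq\frac{\phi(y)+\phi(2z-y)}2.
\]
Average over $y\in U$. By changes of variable, $|\phi(2z-y)|$ has
average $\av_U|\phi|$, and $|\phi((y+z)/2)|$ has average at most
$2^d\av_U|\phi|$.
\end{proof}

From now on the assumptions of Theorem~\ref{thm2} are in force. Let
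$M_t=\sup_{N_\delta}\|\nabla q_t\|$, and let $L_t$ be the Lipschitz
constant of $\nabla q_t$ on $N_\delta$. The Lipschitz constant of a
Lipschitz map on a ball is the essential supremum of the norm of its
derivative, so {\bf(N3)} gives $EM_1^2<\infty$ and $EL_1<\infty$.
Define
\[
    \psi_t=\tau-I(u_t<\xio),\qquad
    W_n=\frac1{\sqrt n}\sumtn\psi_tD_t,\qquad H=f_u(\xio)J(\tau).
\]
As $F_u$ is continuous at $\xio$, we have $P(u_t=\xio)=0$ and
$F_u(\xio)=\tau$. In particular, $E[\psi_t|\Ft]=0$ and
$E[\psi_t^2|\Ft]=\tau(1-\tau)$.

\begin{lemma}\label{expansion}
For $\|z\|<\delta\sqrt n$, define $R_n(z)$ by
\begin{align}\label{defR}
    S_n(\tho+z/\sqrt n)=\tfrac12z^THz-W_n^Tz+R_n(z).
\end{align}
Then, for any positive constants $r_n\to0$,
\[
    \sup_{\|z\|\leq r_n\sqrt n}\frac{|R_n(z)|}{(1+\|z\|)^2}\topr0.
\]
\end{lemma}

\begin{proof}
Let $s_n=2r_n+n^{-1/2}$, and take $n$ so large that $s_n<\delta$. Put
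$e_t(v)=g_t(\tho+v)+\psi_tD_t^Tv$, whose conditional mean given $\Ft$
is $m_t(\tho+v)$. Then $R_n=A_n+X_n$, where
\begin{align*}
    A_n(y)&=\sumtn m_t(\tho+y/\sqrt n)-\tfrac12y^THy,\\
    X_n(y)&=\sumtn\left\{e_t(y/\sqrt n)-m_t(\tho+y/\sqrt n)\right\}.
\end{align*}

We first bound $A_n$. By {\bf(N1$'$)},
$K(x)=f_u(\xio)x^2/2+o(x^2)$ as $x\to0$. Since also $|K(x)|\leq|x|$,
the ratio $K(x)/x^2$ is bounded. Moreover,
\begin{align}\label{Delta}
    |\Delta_t(\tho+v)|\leq M_t\|v\|,\qquad
    \Delta_t(\tho+v)=D_t^Tv+o(\|v\|)\quad\text{a.s.\ as }v\to0.
\end{align}
Let $H_t=f_u(\xio)h_t^{-1}D_tD_t^T$, so that $EH_t=H$. By
(\ref{mean}), (\ref{Delta}) and {\bf(C5)},
\[
    \omega_t(r)=\sup_{0<\|v\|\leq r}
    \frac{|m_t(\tho+v)-\frac12v^TH_tv|}{\|v\|^2},\qquad 0<r<\delta,
\]
is at most a constant times $M_t^2$ and tends to $0$ a.s.\ as
$r\to0$. Thus $E\omega_1(s_n)\to0$ by dominated convergence. For
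$\|y\|\leq s_n\sqrt n$ we have
\begin{align}\label{boundA}
    |A_n(y)|\leq a_n\|y\|^2,\qquad
    a_n=\frac1n\sumtn\omega_t(s_n)+\Big\|\frac1n\sumtn H_t-H\Big\|,
\end{align}
and $a_n\topr0$ by Markov's inequality and the ergodic theorem.

Next, we bound an integral of $X_n$. Almost surely
$Y_t-q_t(\tho)\neq0$, and near this point $\rho_\tau$ is linear with
slope $\psi_t$. Hence $g_t(\tho+v)=-\psi_t\Delta_t(\tho+v)$ for all
small $v$, and (\ref{Delta}) gives $e_t(v)=o(\|v\|)$ a.s. Also,
$|e_t(v)|\leq2M_t\|v\|$ for $\|v\|<\delta$. By dominated convergence,
the bounded function $\sigma(v)=\{Ee_1(v)^2\}^{1/2}/\|v\|$ tends to
$0$ as $v\to0$. For fixed $y\neq0$, the summands of $X_n(y)$ are
martingale differences, and so
\[
    EX_n(y)^2\leq nEe_1(y/\sqrt n)^2=\|y\|^2\sigma^2(y/\sqrt n).
\]
The paths of $X_n$ are continuous, so we may define
\[
    \mathcal{I}_n=\int_{\|y\|<\delta\sqrt n}
    \frac{|X_n(y)|}{(1+\|y\|)^{d+2}}\,\md y.
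\]
Since $(1+\|y\|)^{-d-1}$ is integrable on $\mathbb{R}^d$, Fubini's
theorem and dominated convergence yield
\begin{align}\label{boundI}
    E\mathcal{I}_n\leq\int_{\|y\|<\delta\sqrt n}
    \frac{\sigma(y/\sqrt n)}{(1+\|y\|)^{d+1}}\,\md y\to0.
\end{align}

Finally, we use convexity. For $|c|\leq1$, the function
$c\{Y_t-q_t(\theta)\}+L_t\|\theta-\tho\|^2$ has a monotone gradient on
$N_\delta$ and is therefore convex. Taking the maximum over
$c\in\{\tau,\tau-1\}$ shows that $g_t(\theta)+L_t\|\theta-\tho\|^2$ is
convex. Now sum over $t$, set $\theta=\tho+y/\sqrt n$, and let
$\Lambda_n=n^{-1}\sumtn L_t+\|H\|$. Affine terms do not affect
convexity, so for every $z$ the function
\[
    \phi(y)=R_n(y)+\Lambda_n\|y-z\|^2
\]
is convex on $\{\|y\|<\delta\sqrt n\}$, and $\phi(z)=R_n(z)$.

Let $0<\eps<1$ and $\|z\|\leq r_n\sqrt n$. Put $w=1+\|z\|$, and let
$U$ be the ball with center $z$ and radius $\eps w$. Every $y\in U$
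satisfies $1+\|y\|\leq2w$, and hence $\|y\|\leq s_n\sqrt n$. If
$\kappa_d$ is the volume of the unit ball, then (\ref{boundA}) and the
definition of $\mathcal{I}_n$ give
\[
    \av_U|\phi|\leq a_n(2w)^2
    +\frac{(2w)^{d+2}}{\kappa_d(\eps w)^d}\,\mathcal{I}_n
    +\Lambda_n(\eps w)^2.
\]
Each term is $w^2$ times a quantity that does not depend on $z$. By
Lemma~\ref{convex}, there is a constant $C_d$, depending only on $d$,
such that almost surely
\[
    \sup_{\|z\|\leq r_n\sqrt n}\frac{|R_n(z)|}{(1+\|z\|)^2}
    \leq C_d\left(a_n+\eps^{-d}\mathcal{I}_n+\eps^2\Lambda_n\right).
\]
For fixed $\eps$, the first two terms are $o_p(1)$ by (\ref{boundA})
and (\ref{boundI}). The third has expectation $\eps^2(EL_1+\|H\|)$ for
every $n$. Since $\eps$ is arbitrary, the lemma follows from Markov's
inequality.
\end{proof}

\begin{lemma}\label{initial}
If $\theta_n$ are random points of $\Theta$ with $\theta_n\topr\tho$,
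then $B(\theta_n)\topr0$.
\end{lemma}

\begin{proof}
By {\bf(C3)} and {\bf(N4$'$)}, almost surely every term of the
uniformly convergent series defining $B$ is continuous at $\tho$.
Hence so is $B$, and $B(\tho)=0$. Every subsequence of $\{\theta_n\}$
has a further subsequence converging to $\tho$ a.s., and along it
$B(\theta_n)\to0$ a.s.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm2}]
The vectors $\psi_tD_t$ are square integrable martingale differences,
so $W_n\Rightarrow N(0,\tau(1-\tau)V(\tau))$. Put
\[
    \hat z_n=\sqrt n(\hat\theta_n-\tho),\qquad z_n^*=H^{-1}W_n=O_p(1).
\]
Both assertions follow once we show that $\hat z_n-z_n^*\topr0$.

Let $\theta_n^*=\tho+z_n^*/\sqrt n$ if this point lies in $N_\delta$,
and $\theta_n^*=\tho$ otherwise. By Theorem~\ref{thm1}, there are
constants $r_n\in(0,\delta)$ with $r_n\to0$ such that
$\max\{\|\hat z_n\|,\|z_n^*\|\}\leq r_n\sqrt n$ with probability
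tending to $1$. We work on this event. As $W_n=Hz_n^*$, completing the
square in (\ref{defR}) gives
\[
    S_n(\hat\theta_n)-S_n(\theta_n^*)
    =\tfrac12(\hat z_n-z_n^*)^TH(\hat z_n-z_n^*)+R_n(\hat z_n)-R_n(z_n^*).
\]
Let $\lambda>0$ be the smallest eigenvalue of $H$. By (\ref{basic}),
\begin{align*}
    \frac\lambda2\|\hat z_n-z_n^*\|^2
    &\leq|R_n(\hat z_n)|+|R_n(z_n^*)|+B(\hat\theta_n)+B(\theta_n^*)\\
    &\leq\eta_n\left(1+\|\hat z_n-z_n^*\|^2\right)
\end{align*}
for some $\eta_n\topr0$. The last step uses Lemmas~\ref{expansion}
and~\ref{initial}, the bound $z_n^*=O_p(1)$, and the inequality
$(1+\|\hat z_n\|)^2\leq2(1+\|z_n^*\|)^2+2\|\hat z_n-z_n^*\|^2$. With
probability tending to $1$ we have $\eta_n\leq\lambda/4$, and then
$\|\hat z_n-z_n^*\|^2\leq4\eta_n/\lambda$. Thus
$\hat z_n-z_n^*\topr0$.
\end{proof}

\end{document}
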